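# ALLOCATION THROUGH STOCHASTIC TRANSFER CONVEXITY

Claude

*Autonomous unpublished manuscript*

A resource is divided among $m$ independent facilities, and facility $i$ responds to $r_i$ units with a random quantity $X_i(r_i)$. Liyanage and Shanthikumar (1993) proved that every increasing symmetric function of the responses is stochastically Schur convex in the allocation, provided the facilities are identical and their hazard rates are decreasing and concave in the resource. We weaken this hypothesis and strengthen the conclusion. Suppose each response is stochastically increasing and satisfies a second moment inequality, which concave hazard rates imply. Then the expectation of every bounded nonnegative increasing function of the responses is log-convex along each transfer of resource between two facilities. The function need not be symmetric, the facilities may differ, and the responses may be discrete or vector valued. For a stochastically increasing response, the inequality is also necessary for convexity along transfers with an exponential facility of linear hazard rate. Among real valued families it defines the largest class that contains the concave hazard rate families, is closed under mixing and under restriction of the parameter interval, and satisfies the Schur convexity conclusion. Applications to queueing, assembly and reliability systems are given.

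*AMS subject classification.* 60E15, 62N05, 90B25.

*Key words and phrases.* Stochastic allocation, stochastic Schur convexity, log-convexity, order statistics, isotonic regression, mixtures.

## 1. Introduction

Let $R$ units of a resource be divided among $m\ge2$ independent facilities. An allocation $\mathbf r$ produces the responses $\mathbf X(\mathbf r)=(X_1(r_1),\dots,X_m(r_m))$ and the system response $Y(\mathbf r)=h(\mathbf X(\mathbf r))$. For a utility function $g$ and a feasible set $\mathcal S$, the allocation problem is

$$\min\ [\max]\ \Big\{Eg(Y(\mathbf r)):\ \sum_{i=1}^m r_i=R,\ \mathbf r\in\mathcal S\Big\}.\tag{1.1}$$

One would like to know its structure assuming only that $g$ is increasing.

Write $SICX(hr)$ for the class of families of positive, absolutely continuous random variables whose hazard rate $\gamma(t;\theta)$ is decreasing and concave in the parameter $\theta$. Liyanage and Shanthikumar (1993, Theorem 2.9) showed that independent copies of one such family satisfy

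$$\mathbf x\ge_{wm}\mathbf y\ \Rightarrow\ h(\mathbf X(\mathbf x))\ge_{st}h(\mathbf X(\mathbf y))\quad\text{for all increasing symmetric }h,\tag{1.2}$$

where $\ge_{wm}$ is weak submajorization. Many systems fall outside this result. For example, the stages of an assembly line may differ, and their delays may carry different costs. If the efficiency of a stage is uncertain, its delay is a mixture, and the hazard rate of a mixture need not even be monotone in the resource.

This paper derives (1.2) from a stronger property, *stochastic transfer log-convexity*, which involves no symmetry. We prove this property for independent, possibly different, facilities under a second moment condition that is weaker than $SICX(hr)$ and is preserved by mixing (Section 2). We then show that the condition is necessary for transfer convexity against an exponential facility, and for (1.2) to survive mixing with $SICX(hr)$ families (Section 3). It is not necessary for (1.2) in a single family taken alone, although it is when that family increases in the hazard rate ordering. Section 4 contains three applications.

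## 2. Stochastic Transfer Convexity

This section introduces transfer convexity and gives conditions on the responses that imply it. Parameter sets $\Theta,\Theta_i$ are either all intervals of real numbers or all intervals of integers, and $\mathcal X=\Theta_1\times\dots\times\Theta_m$. Vectors are ordered coordinatewise, monotonicity is meant in the weak sense, and all sets and functions are Borel.

We write $\mathcal I$ for the bounded, nonnegative, increasing functions on the Euclidean space at hand. An *upper set* is a set whose indicator lies in $\mathcal I$, and $U\le_{st}V$ means that $Eq(U)\le Eq(V)$ for all $q\in\mathcal I$. For a permutation $\pi$ let $\mathbf x_\pi=(x_{\pi(1)},\dots,x_{\pi(m)})$.

**DEFINITION 2.1** We write $\mathbf x\ge_{wm}\mathbf y$ if, for every $k$, the sum of the $k$ largest coordinates of $\mathbf x$ is at least the corresponding sum for $\mathbf y$. We write $\mathbf x\ge^{wm}\mathbf y$ if $-\mathbf x\ge_{wm}-\mathbf y$.

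The following fact is standard (Marshall and Olkin (1979), Sections 2.B and 5.A, with Section 5.D for integer vectors).

**LEMMA 2.2** *If $\mathbf x,\mathbf y\in\Theta^m$ and $\mathbf x\ge_{wm}\mathbf y$, then there are $\mathbf x=\mathbf x^{(0)},\dots,\mathbf x^{(n)}$ in $\Theta^m$, with $\mathbf x^{(n)}\ge\mathbf y$, such that each $\mathbf x^{(l+1)}$ is a convex combination of $\mathbf x^{(l)}$ and a vector obtained from $\mathbf x^{(l)}$ by interchanging two coordinates.*

**DEFINITION 2.3** (*Stochastic Transfer Convexity*): A *transfer* is a vector with at most one positive and at most one negative coordinate. A function $\Phi$ on $\mathcal X$ is *transfer convex* [*transfer log-convex*] if

$$\Phi(\mathbf z)\le\alpha\Phi(\mathbf x)+(1-\alpha)\Phi(\mathbf y)\qquad\big[\,0\le\Phi(\mathbf z)\le\Phi(\mathbf x)^\alpha\Phi(\mathbf y)^{1-\alpha}\,\big]$$

whenever $0<\alpha<1$, the points $\mathbf x$, $\mathbf y$ and $\mathbf z=\alpha\mathbf x+(1-\alpha)\mathbf y$ lie in $\mathcal X$, and $\mathbf x-\mathbf y$ is a transfer. The family $\{\mathbf X(\mathbf x),\mathbf x\in\mathcal X\}$ is *stochastically transfer convex* [*log-convex*] if $E\phi(\mathbf X(\mathbf x))$ is transfer convex [log-convex] for every $\phi\in\mathcal I$.

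Log-convexity implies convexity, which has the following consequences for (1.1).

**THEOREM 2.4** *Let $\{\mathbf X(\mathbf r),\mathbf r\in\mathcal X\}$ be stochastically transfer convex, and let $g$ and $h$ be increasing with $Eg(Y(\mathbf r))$ finite. Let $\mathcal S=\{\mathbf r\in\mathcal X:\mathbf a\le\mathbf r\le\mathbf b\}$ with $\mathbf a,\mathbf b\in\mathcal X$, and suppose (1.1) is feasible. Then*

*(i) with all but two coordinates fixed, the objective of (1.1) is convex on the feasible set;*

*(ii) the maximum is attained at an allocation with $a_i<r_i<b_i$ for at most one $i$.*

PROOF Truncating $g\circ h$ and adding a constant shows that the objective is transfer convex. This gives (i). If two coordinates lie strictly between their bounds, then by (i) resource can be moved between them until one reaches a bound, with a final objective value no smaller than the initial one. Repetition leads to one of the finitely many allocations described in (ii). ∎

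This use of two-coordinate moves is known. Hwang and Rothblum (1996) extended Schur convexity to asymmetric functions through quasi-convexity along such moves, and the argument for (ii) is also that of pipage rounding (Ageev and Sviridenko (2004)). Our task is to find the responses for which the convexity holds for all increasing functions at once. We need the following definition.

**DEFINITION 2.5** (*Stochastic Convexity in the Second Moment Sense*): A triple $(U_0,U_1,U_2)$ of random vectors in $\mathbb R^d$ is *admissible* if

$$\big(Eq(U_1)\big)^2\le P\{q(U_0)>0\}\;E\big[q(U_2)^2\big]\qquad\text{for all }q\in\mathcal I.\tag{2.1}$$

We write $\{Z(\theta),\theta\in\Theta\}\in SICX(sm)$ if $Z(\theta)$ is stochastically increasing in $\theta$ and $(Z(\theta-\delta),Z(\theta),Z(\theta+\delta))$ is admissible whenever $\delta>0$ and $\theta,\theta\pm\delta\in\Theta$. We write $\{Z(\theta)\}\in SDCX(sm)$ if $\{Z(-\theta)\}\in SICX(sm)$.

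Only the three marginal laws enter (2.1). When they coincide it is the classical second moment inequality, so constant triples are admissible. Explicit sufficient conditions are given in Theorem 2.11.

**LEMMA 2.6** *Admissibility is preserved when one increasing map is applied to all three members, and when admissible triples are mixed with a common mixing distribution. Hence $SICX(sm)$ and $SDCX(sm)$ are closed under increasing maps and under mixtures whose weights do not depend on $\theta$.*

PROOF If $F$ is increasing and $q\in\mathcal I$, then $q\circ F\in\mathcal I$. For mixtures, take square roots in (2.1), integrate over the mixing distribution and use the Cauchy–Schwarz inequality. ∎

The next lemma is the key step. Its function $f_A$ is an isotonic regression of a likelihood ratio (see Barlow, Bartholomew, Bremner and Brunk (1972)), and part (iii) uses the lattice argument of Topkis (1978).

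**LEMMA 2.7** *Let $\nu_0,\nu_1,\nu_2$ be the laws of an admissible triple with values in a finite set $S\subset\mathbb R^d$, and suppose $\nu_2(v)>0$ for all $v\in S$. With each upper subset $A$ of $S$ one can associate a function $f_A\ge0$ on $S$, vanishing off $A$, such that*

*(i) $\nu_1(A)\le\sum_v f_A(v)\nu_2(v)$;*

*(ii) $\sum_v f_A(v)^2\nu_2(v)\le\nu_0(A)$;*

*(iii) $A\subset B$ implies $f_A\le f_B$.*

PROOF Let $K_A$ be the closed convex cone of nonnegative increasing functions on $S$ that vanish off $A$. The quadratic

$$J(f)=2\sum_v f(v)\nu_1(v)-\sum_v f(v)^2\nu_2(v)$$

is strictly concave and tends to $-\infty$ at infinity. So it has a unique maximizer $f_A$ on $K_A$.

Since $f_A+\varepsilon 1_A\in K_A$ for $\varepsilon>0$, the derivative of $J(f_A+\varepsilon1_A)$ at $\varepsilon=0$ is at most zero. This is (i).

Since $cf_A\in K_A$ for $c>0$, the derivative of $J(cf_A)$ vanishes at $c=1$. Thus $\sum f_A\nu_1=\sum f_A^2\nu_2=:s$. Extend $f_A$ to a member of $\mathcal I$ by $w\mapsto\max\{f_A(v):v\in S,\ v\le w\}$, with $\max\emptyset=0$. Then (2.1) gives $s^2\le\nu_0(A)s$, and (ii) follows.

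If $A\subset B$, then $f_A\wedge f_B\in K_A$ and $f_A\vee f_B\in K_B$. Also

$$J(f_A\wedge f_B)+J(f_A\vee f_B)=J(f_A)+J(f_B).$$

As $J(f_A\vee f_B)\le J(f_B)$, we get $J(f_A\wedge f_B)\ge J(f_A)$. Uniqueness yields $f_A\wedge f_B=f_A$, which is (iii). ∎

We can now state the main result. From here on the families $\{X_i(\theta),\theta\in\Theta_i\}$, $i=1,\dots,m$, are mutually independent. Their laws and their dimensions may differ.

**THEOREM 2.8** *Suppose $\{X_i(\theta),\theta\in\Theta_i\}\in SICX(sm)$ for all $i$ [$\in SDCX(sm)$ for all $i$]. Then $\{\mathbf X(\mathbf x),\mathbf x\in\mathcal X\}$ is stochastically increasing [decreasing] and stochastically transfer log-convex. That is, for every $\phi\in\mathcal I$,*

$$\Phi(\mathbf x)=E\phi(X_1(x_1),\dots,X_m(x_m))$$

*is increasing [decreasing] and transfer log-convex.*

PROOF The bracketed case follows by changing the sign of the parameters. Monotonicity follows from independence, one coordinate at a time.

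We begin the proof of log-convexity with two facilities. Let $(U_0,U_1,U_2)$ and $(V_0,V_1,V_2)$ be independent admissible triples, and let $P_{jk}$ be the law of $(U_j,V_k)$. We claim that every upper set $C$ satisfies

$$P_{11}(C)^2\le P_{02}(C)\,P_{20}(C).\tag{2.2}$$

*Step 1: the $V_j$ take values in a finite set $S$.* Let $\nu_j$ be their laws. By Lemma 2.6 we may mix each $\nu_j$ with weight $\varepsilon$ of the uniform law on $S$, and let $\varepsilon\downarrow0$ at the end. So assume $\nu_2>0$ on $S$.

The section $C_u=\{v\in S:(u,v)\in C\}$ is an upper subset of $S$, and it grows with $u$. With $f_A$ as in Lemma 2.7, put

$$q_v(u)=f_{C_u}(v),\qquad v\in S.$$

By part (iii) of that lemma, $q_v\in\mathcal I$. Moreover, $q_v(u)>0$ implies $(u,v)\in C$. Therefore

$$\begin{aligned}
P_{11}(C)=E\nu_1(C_{U_1})&\le\sum_v\nu_2(v)\,Eq_v(U_1)\\
&\le\sum_v\nu_2(v)\,P\{(U_0,v)\in C\}^{1/2}\big(E[q_v(U_2)^2]\big)^{1/2}\\
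&\le P_{02}(C)^{1/2}\Big(E\sum_v\nu_2(v)\,q_v(U_2)^2\Big)^{1/2}\\
&\le P_{02}(C)^{1/2}\big(E\nu_0(C_{U_2})\big)^{1/2}=P_{02}(C)^{1/2}P_{20}(C)^{1/2}.
\end{aligned}$$

The four inequalities use, in order, Lemma 2.7(i), the admissibility of $(U_0,U_1,U_2)$, the Cauchy–Schwarz inequality and Lemma 2.7(ii).

*Step 2: $C=\bigcup_{l=1}^n\{(u,v):u\ge a_l,\ v\ge b_l\}$ is a finite union of upper orthants.* The map $F(v)=(1\{v\ge b_l\})_{l\le n}$ is increasing and has finite range. We have $(u,v)\in C$ exactly when $(u,F(v))$ lies in the upper set $\bigcup_l\{(u,w):u\ge a_l,\ w_l\ge1\}$. Apply Step 1 to the triple $(F(V_0),F(V_1),F(V_2))$, which is admissible by Lemma 2.6.

*Step 3: $C$ is any upper set.* Let $K\subset C$ be compact, and put

$$C^{(n)}=\bigcup_{w\in K}\{z:z\ge2^{-n}\lfloor2^nw\rfloor\},$$

with integer parts taken coordinatewise. These sets are finite unions of upper orthants, they contain $K$, and they decrease with $n$. By compactness, each point of their intersection dominates a point of $K$, and hence lies in $C$. Applying Step 2 to $C^{(n)}$ and letting $n\to\infty$ gives $P_{11}(K)^2\le P_{02}(C)P_{20}(C)$. Inner regularity of $P_{11}$ now gives (2.2).

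For $\phi\in\mathcal I$, apply (2.2) to $\{\phi>t\}$, take square roots, integrate over $t\ge0$ and use the Cauchy–Schwarz inequality. This yields

$$\big(E\phi(U_1,V_1)\big)^2\le E\phi(U_0,V_2)\;E\phi(U_2,V_0).\tag{2.3}$$

We turn to $m$ facilities. Every transfer has the form $\mathbf v=\delta\mathbf e_i-\delta'\mathbf e_j$, where $i\ne j$, the $\mathbf e_i$ are unit coordinate vectors, and $\delta,\delta'\ge0$. Suppose $\mathbf z,\mathbf z\pm\mathbf v\in\mathcal X$. Integrating $\phi$ over the responses other than $i$ and $j$ leaves a function in $\mathcal I$. Apply (2.3) to this function, with $U_l=X_i(z_i+(l-1)\delta)$ and $V_l=X_j(z_j+(l-1)\delta')$. We obtain

$$\Phi(\mathbf z)^2\le\Phi(\mathbf z-\mathbf v)\,\Phi(\mathbf z+\mathbf v).\tag{2.4}$$

Finally let $\mathbf x-\mathbf y$ be a nonzero transfer, and put $f(\alpha)=\Phi(\alpha\mathbf x+(1-\alpha)\mathbf y)$. Here $\alpha$ ranges over $[0,1]$ or, for integer parameters, over a grid $\{0,1/n,\dots,1\}$. For every real $c$, (2.4) and the arithmetic–geometric mean inequality show that $e^{c\alpha}f(\alpha)$ is midpoint convex. Being bounded, it is convex. Hence

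$$f(\alpha)\le\alpha e^{c(1-\alpha)}f(1)+(1-\alpha)e^{-c\alpha}f(0).$$

For $0<\alpha<1$ the infimum of the right side over $c$ is $f(1)^\alpha f(0)^{1-\alpha}$. ∎

**REMARK 2.9** By Hölder's inequality, averaging preserves transfer log-convexity. So Theorem 2.8 also covers dependent facilities that satisfy its hypotheses conditionally on a random environment whose law does not depend on the allocation.

Majorization now gives an inequality of Muirhead's type, of which (1.2) is the symmetric case.

**THEOREM 2.10** *Assume the hypotheses of Theorem 2.8 with $\Theta_i=\Theta$ for all $i$, and let $\mathbf x,\mathbf y\in\Theta^m$ satisfy $\mathbf x\ge_{wm}[\ge^{wm}]\ \mathbf y$. There are weights $w_\pi\ge0$ with sum one, depending only on $\mathbf x$ and $\mathbf y$, such that*

$$E\phi(\mathbf X(\mathbf y))\le\prod_{\pi:\,w_\pi>0}\big(E\phi(\mathbf X(\mathbf x_\pi))\big)^{w_\pi}\qquad\text{for all }\phi\in\mathcal I.\tag{2.5}$$

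*If the $m$ families are identical in law, then $h(\mathbf X(\mathbf x))\ge_{st}h(\mathbf X(\mathbf y))$ for every increasing $h$ that is symmetric in the $m$ responses.*

PROOF It suffices to treat the unbracketed case. Take the chain of Lemma 2.2. Each rearrangement of $\mathbf x^{(l+1)}$ is a convex combination of two rearrangements of $\mathbf x^{(l)}$ that differ by a transfer. By Theorem 2.8 and induction on $l$, the value of $\Phi$ at any rearrangement of $\mathbf x^{(l)}$ is at most a weighted geometric mean of the $\Phi(\mathbf x_\pi)$, with weights not depending on $\Phi$. Since $\Phi(\mathbf y)\le\Phi(\mathbf x^{(n)})$, we get (2.5).

For the last assertion take $\phi=1\{h>t\}$. Then $\Phi(\mathbf x_\pi)=\Phi(\mathbf x)$ for all $\pi$. ∎

It remains to exhibit members of $SICX(sm)$. The following criterion can be read off the survival function.

**THEOREM 2.11** *Let $k$ be a positive log-convex probability density on $(0,\infty)$, and let $\psi(s)=\int_s^\infty k(u)\,du$ for $0\le s\le\infty$. Let $Z(\theta)$ be real valued with*

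$$P\{Z(\theta)>t\}=\psi(\Lambda(t;\theta)),\qquad t\in\mathbb R,\ \theta\in\Theta.$$

*Suppose that*

*(a) $\Lambda(t;\theta)$ is midpoint concave in $\theta$ for each $t$;*

*(b) for $\theta<\theta'$ one has $\Lambda(\cdot\,;\theta)=\Lambda(\cdot\,;\theta')+D$ for some increasing $D:\mathbb R\to[0,\infty]$.*

*Then $\{Z(\theta),\theta\in\Theta\}\in SICX(sm)$.*

PROOF By (b) the family is stochastically increasing. Put $U_j=Z(\theta+(j-1)\delta)$ and $\Lambda_j=\Lambda(\cdot\,;\theta+(j-1)\delta)$, and write $\Lambda_1=\Lambda_2+D$. Fix $q\in\mathcal I$. For an increasing $G:\mathbb R\to[0,\infty]$ and $u\ge0$ define

$$G^*(u)=\sup\{G(t):q(t)\le u\},\qquad\sup\emptyset=0.$$

The set $\{q\le u\}$ is empty, a left half-line or $\mathbb R$. Taking monotone limits along it gives

$$P\{q(U_j)>u\}=\psi(\Lambda_j^*(u)),\qquad\Lambda_1^*=\Lambda_2^*+D^*,\qquad\Lambda_0^*+\Lambda_2^*\le2\Lambda_1^*.$$

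Let $a=\Lambda_2^*(0)$ and $d=D^*(0)$. If $a+d=\infty$, then $q(U_1)=0$ almost surely and (2.1) holds. Otherwise $\Lambda_0^*(0)\le a+2d$, so

$$P\{q(U_0)>0\}\ge\int_a^\infty k(s+2d)\,ds.\tag{2.6}$$

Let $\ell(s)$ be the length of the initial interval $\{u\ge0:\Lambda_2^*(u)<s\}$. It is zero for $s\le a$. Since $D^*\ge d$, Fubini's theorem gives

$$Eq(U_1)\le\int_0^\infty\psi(\Lambda_2^*(u)+d)\,du=\int_a^\infty\ell(s)k(s+d)\,ds,\tag{2.7}$$

$$E[q(U_2)^2]=\int_0^\infty2u\,\psi(\Lambda_2^*(u))\,du=\int_a^\infty\ell(s)^2k(s)\,ds.\tag{2.8}$$

By log-convexity, $k(s+d)^2\le k(s)k(s+2d)$. The Cauchy–Schwarz inequality and (2.6)–(2.8) now give (2.1). ∎

Recall that $U$ is smaller than $V$ in the hazard rate ordering exactly when $P\{U>t\}=e^{-D(t)}P\{V>t\}$ for an increasing $D$ with values in $[0,\infty]$.

**COROLLARY 2.12** *(i) If $Z(\theta)$ increases [decreases] in the hazard rate ordering and $P\{Z(\theta)>t\}$ is log-convex in $\theta$ for each $t$, then $\{Z(\theta)\}\in SICX(sm)$ [$SDCX(sm)$]. In particular, $SICX(hr)\subset SICX(sm)$.*

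*(ii) If $Z>0$ has a decreasing hazard rate $\gamma$ and $t\gamma(t)$ is increasing, then $\{Z/\theta,\theta>0\}\in SDCX(sm)$.*

*(iii) If $Z$ has a positive log-convex density on $(0,\infty)$, then $\{Z/\theta,\theta>0\}\in SDCX(sm)$.*

PROOF For (i) take $k(s)=e^{-s}$, so that $\Lambda$ is the cumulative hazard. In (ii) the hazard rate $\theta\gamma(\theta t)$ increases in $\theta$, and the cumulative hazard $\int_0^{\theta t}\gamma$ is concave in $\theta$, so (i) applies. For (iii) let $k$ be the density of $Z$. Then $\Lambda(t;\theta)=\theta\max\{t,0\}$, and Theorem 2.11 applies with parameter $-\theta$. ∎

Pledger and Proschan (1971) used log-convexity of the survival function in the parameter to compare order statistics one at a time. The joint comparison, which is (1.2) or its decreasing version, is due to Proschan and Sethuraman (1976) for proportional hazards. Barbour, Lindvall and Rogers (1991) and Hu (1995) obtained joint comparisons for the scale families in (ii), and Liyanage and Shanthikumar (1993) did so for $SICX(hr)$. Much of the later work concerns individual order statistics under stronger orderings or under dependence; see Balakrishnan and Zhao (2013), Kochar and Torrado (2015) and Arab, Hadjikyriakou and Oliveira (2026).

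Theorem 2.10 and Corollary 2.12 contain these joint comparisons. By Lemma 2.6 they also cover all mixtures of such families that are monotone in the same direction. Part (iii) gives scale families outside (ii). For instance, a density proportional to $\max\{e^{-t},\varepsilon e^{-\varepsilon t}\}$ is log-convex, while $t\gamma(t)\to te^{-t}/(1+e^{-t})$ as $\varepsilon\downarrow0$. For small $\varepsilon$, therefore, $t\gamma(t)$ is not increasing and the scale family is not hazard rate ordered. We know of no earlier statement of Theorem 2.8 for general increasing $\phi$, even for exponential responses.

## 3. Necessity of the Second Moment Condition

This section gives converses to Theorems 2.8 and 2.10. Both rest on the following lemma.

**LEMMA 3.1** *Let $U_1\le_{st}U_2$. Suppose that for every $\varepsilon>0$ and every increasing $q$ with values in $[0,1]$,*

$$2E[q(U_1)^{1+\varepsilon}]\le E[q(U_0)^{\varepsilon}]+E[q(U_2)^{2+\varepsilon}].\tag{3.1}$$

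*Then $(U_0,U_1,U_2)$ is admissible.*

PROOF Letting $\varepsilon\downarrow0$ gives, for such $q$,

$$2Eq(U_1)\le P\{q(U_0)>0\}+E[q(U_2)^2].\tag{3.2}$$

Write a general $q\in\mathcal I$ as $q_1+q_2$, where $q_1=\min\{q,1\}$ and $q_2=\max\{q-1,0\}$. Then (3.2) holds for $q_1$, while $Eq_2(U_1)\le Eq_2(U_2)$ and $q_1^2+2q_2\le q^2$. So (3.2) holds for $q$. Replacing $q$ by $sq$ and optimizing over $s>0$ gives (2.1). ∎

Let $W$ be a standard exponential variable, independent of everything else. For $\delta>0$ and an increasing $q$ with values in $[0,1]$, the function $\phi_q(z,w)=1\{q(z)>e^{-\delta w}\}$ lies in $\mathcal I$. Since $e^{-W}$ is uniform on $(0,1)$,

$$E\phi_q(z,W/\lambda)=q(z)^{\lambda/\delta},\qquad\lambda>0.\tag{3.3}$$

The first converse says that one kind of competing facility detects every failure of (2.1). It is exponential, and its hazard rate grows linearly as resource is taken from it.

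**THEOREM 3.2** *For a stochastically increasing family $\{Z(\theta),\theta\in\Theta\}$ of random vectors, the following are equivalent.*

*(i) $\{Z(\theta)\}\in SICX(sm)$.*

*(ii) For every independent family $\{Z'(\eta)\}\in SICX(sm)$, the pair $(Z(\theta),Z'(\eta))$ is stochastically transfer log-convex.*

*(iii) For every real $c$ and every $\phi\in\mathcal I$, the function $E\phi(Z(\theta),W/(\theta-c))$ is convex on $\{\theta\in\Theta:\theta>c\}$.*

PROOF Theorem 2.8 shows that (i) implies (ii). The family $Z'(\eta)=W/(-c-\eta)$, $\eta<-c$, lies in $SICX(hr)$, and any two points of the form $(\theta,-\theta)$ differ by a transfer. So (ii) implies (iii).

Assume (iii), and let $U_j=Z(\theta+(j-1)\delta)$. Take $\phi=\phi_q$ and $c=\theta-(1+\varepsilon)\delta$. By (3.3), the function in (iii) has the value $E[q(U_j)^{j+\varepsilon}]$ at $\theta+(j-1)\delta$. Its convexity gives (3.1), and Lemma 3.1 gives (i). ∎

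The second converse involves only identical facilities and symmetric performance functions. Say that a real valued family has the *Schur property* if two independent copies of it satisfy (1.2). Such a family is stochastically increasing, as one sees by taking $h=\min$ and allocations with equal coordinates.

**THEOREM 3.3** *A stochastically increasing real valued family $\{Z(\theta),\theta\in\Theta\}$ lies in $SICX(sm)$ if and only if, on every subinterval $\Theta'$ of $\Theta$, its equal-weight mixture with each $SICX(hr)$ family on $\Theta'$ has the Schur property.*

*Consequently, the real valued members of $SICX(sm)$ form the largest class of families with the Schur property that contains $SICX(hr)$ and is closed under mixing and under restriction to subintervals.*

PROOF The "only if" part follows from Lemma 2.6, Corollary 2.12(i) and Theorem 2.10.

For the converse, fix $\theta,\theta\pm\delta\in\Theta$, a number $\varepsilon>0$ and an increasing $q$ with values in $[0,1]$. On $\Theta'=\Theta\cap[\theta-\delta,\theta+\delta]$ put $\lambda(\eta)=\theta+(1+\varepsilon)\delta-\eta$. The family $\{nW/\lambda(\eta),\eta\in\Theta'\}$ lies in $SICX(hr)$. Let $M_n(\eta)$ be its equal-weight mixture with $Z(\eta)$, and let $M_n'$ be an independent copy of $M_n$.

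Writing $u=\min\{z_1,z_2\}$ and $v=\max\{z_1,z_2\}$, define

$$h_n(z_1,z_2)=\begin{cases}0,&v\le\sqrt n,\\ \phi_q(u,v/n),&u\le\sqrt n<v,\\ 1,&\sqrt n<u.\end{cases}$$

This function is symmetric and increasing. With probability tending to one, $Z(\eta)\le\sqrt n$ and $nW/\lambda(\eta)>\sqrt n$. Condition on the mixture components chosen by the two facilities, and use (3.3). This gives

$$\lim_{n\to\infty}4Eh_n(M_n(\eta_1),M_n'(\eta_2))=1+E\big[q(Z(\eta_1))^{\lambda(\eta_2)/\delta}\big]+E\big[q(Z(\eta_2))^{\lambda(\eta_1)/\delta}\big].$$

By the Schur property, the value at $(\theta-\delta,\theta+\delta)$ is at least the value at $(\theta,\theta)$. This is (3.1) for $U_j=Z(\theta+(j-1)\delta)$, so Lemma 3.1 applies.

For the last assertion, the real valued members of $SICX(sm)$ form a class with the stated properties. By the converse just proved, they include every other such class. ∎

For hazard rate ordered families no mixing is needed.

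**COROLLARY 3.4** *Let $Z(\theta)$ increase in the hazard rate ordering. Then the following are equivalent: the Schur property; log-convexity of $P\{Z(\theta)>t\}$ in $\theta$ for every $t$; membership of $SICX(sm)$.*

PROOF With $h=\min$, the Schur property gives

$$P\{Z(\theta)>t\}^2\le P\{Z(\theta-\delta)>t\}\,P\{Z(\theta+\delta)>t\}.$$

Log-convexity follows as at the end of the proof of Theorem 2.8. The other implications are Corollary 2.12(i) and Theorem 2.10. ∎

**REMARK 3.5** The Schur property alone does not imply (2.1). Let $Z(0),Z(1),Z(2)$ have the laws $(.9,0,.1)$, $(.7,.2,.1)$, $(.1,.7,.2)$ on $\{0,1,2\}$. This family is stochastically increasing, so only the allocations $(0,2)$ and $(1,1)$ need to be compared. The sorted pair of responses has the following laws.

| allocation | 00 | 01 | 02 | 11 | 12 | 22 |
|---|---|---|---|---|---|---|
| $(0,2)$ | .09 | .63 | .19 | 0 | .07 | .02 |
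| $(1,1)$ | .49 | .28 | .14 | .04 | .04 | .01 |

The first row gives each upper set at least as much mass as the second, so the Schur property holds. But with $q(t)=t$ on $\{0,1,2\}$, the left side of (2.1) is $.16$ and the right side is $.15$. By Theorem 3.3, the Schur property is therefore not preserved by mixing.

**REMARK 3.6** Theorem 2.8 extends to no direction other than a transfer. Suppose $v_1v_2>0$, and let $X_i(x_i)$ be exponential with rate $1-x_i$. For $\phi=1\{\max(z_1,z_2)>t\}$ and a fixed small $\tau>0$,

$$\Phi(\tau\mathbf v)+\Phi(-\tau\mathbf v)-2\Phi(\mathbf 0)=-2\tau^2v_1v_2t^2+O(t^3)\qquad(t\downarrow0).$$

Thus even convexity fails in the direction $\mathbf v$.

## 4. Applications

We consider three kinds of system related to those treated by Liyanage and Shanthikumar (1993). In each of them the facilities may differ from one another.

### 4.1 *Parallel Queues*

Consider $m$ independent M/G/1 processor sharing queues with arbitrary job size distributions of finite mean. Work arrives at queue $i$ at rate $\rho_i>0$. With $r$ units of resource its server has speed $c_i(r)>\rho_i$, where $c_i$ is increasing and log-concave.

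In equilibrium the number of jobs satisfies $P\{N_i(r)\ge n\}=(\rho_i/c_i(r))^n$. Given this number, the residual job sizes are independent, with a common law that does not depend on $r$ (see Kelly (1979, Section 3.3)). So the number of jobs and the unfinished work are jointly distributed as

$$X_i(r)=\Big(N_i(r),\ \sum_{l=1}^{N_i(r)}B_{il}\Big),$$

where the $B_{il}\ge0$ are independent of $N_i(r)$.

Corollary 2.12(i) gives $\{N_i(r)\}\in SDCX(sm)$. Given the $B_{il}$, the vector $X_i(r)$ is an increasing function of $N_i(r)$, so $\{X_i(r)\}\in SDCX(sm)$ by Lemma 2.6. By Theorem 2.8, every event that is increasing in the queue lengths and unfinished work has a transfer log-convex probability. In particular, dividing capacity between two such queues is a convex problem for every increasing cost function with finite expectation.

### 4.2 *Flexible Assembly Line with Uncertain Efficiency*

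Parts arrive in a Poisson stream of rate $\lambda$ at $m$ exponential first come first served stages in series. Stage $i$ has a random type $\xi_i$, which is fixed over time but unknown when workers are assigned. The types are independent. With $r$ workers, a stage of type $\xi$ works at rate $c_\xi(r)>\lambda$, where $c_\xi$ is increasing and concave.

Given the types, the stationary sojourn times at the stages are independent exponentials with rates $c_{\xi_i}(r_i)-\lambda$. The unconditional sojourn times need not be hazard rate ordered in $r$. For example, equally likely rates $r$ and $1$ give the survival function $(e^{-rt}+e^{-t})/2$, and the ratio of its values at $r=3$ and $r=2$ is not monotone in $t$.

They nevertheless lie in $SDCX(sm)$, by Corollary 2.12(i) and Lemma 2.6. Hence the total sojourn time $T(\mathbf r)$ has transfer log-convex tail probabilities. If the types are identically distributed, Theorem 2.10 shows that a most nearly balanced assignment minimizes $T(\mathbf r)$ in the usual stochastic ordering. The case of a single type is Problem 1 in Section 4.2 of Liyanage and Shanthikumar (1993).

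### 4.3 *Reliability/Performability System*

Let $R$ active spares be divided among $m$ components. The spares at component $i$ have a common lifetime distribution, which may depend on $i$, and all lifetimes are independent. Let $X_i(r)$ be the largest lifetime among component $i$ and its $r$ spares. Suppose performance accrues at rate $c(A)$ while $A$ is the set of working components, where $c$ is any increasing set function with $c(\emptyset)=0$. The total performance is

$$Y(\mathbf r)=\int_0^\infty c(\{i:X_i(r_i)>t\})\,dt.$$

We have $-\log P\{-X_i(r)>t\}=A_i(t)+rD_i(t)$, with $A_i$ and $D_i$ increasing and $[0,\infty]$-valued and with $0\cdot\infty=0$. So $\{-X_i(r)\}\in SDCX(sm)$ by Corollary 2.12(i). The event $\{Y(\mathbf r)\le y\}$ is increasing in $-\mathbf X(\mathbf r)$, and Theorem 2.8 shows that its probability is transfer log-convex. It follows that $Eg(Y(\mathbf r))$, when finite, is concave along transfers for every increasing $g$. Thus, whatever the structure of the system, moving spares one at a time from one component to another has diminishing returns.
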